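# Tracking the Best Expert with Costly Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval estimator, introduced by Drygala, Nagarajan and Svensson, reports the total cost of a chosen stretch of the future and charges for each report. We determine what such forecasts are worth when tracking the best of $K$ experts over $T$ days. Without forecasts, the regret against schedules with $m$ switches is $\Omega(\sqrt{mT})$. We show that (i) if a forecast costs $c\ge1$ and $mc^2\log K\le T^{1-\Omega(1)}$, the optimal regret, payments included, is $\tilde\Theta(cm\log T\log(KT))$; (ii) when $m\log K\le T^{1/4}$, it takes $\tilde\Theta(m\log^2T\log(KT))$ forecasts to reduce the regret per switch, on every prefix, from polynomial to polylogarithmic; and (iii) this exponential improvement depends on timing, since an algorithm that buys its forecasts in advance pays $\Omega(T^{1/4})$. Here $\tilde\Theta$ hides only powers of $\log\log T$. The algorithm behind (ii) adapts to unknown forecast errors, and it nearly keeps the classical guarantee when the forecasts are arbitrary.

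## 1 INTRODUCTION

Learning-augmented algorithms use predictions to improve on worst-case guarantees (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Drygala et al. (2023) observed that predictions have to be paid for, so an algorithm must decide when, whether and how often to buy them. They also proposed a natural predictor, the *interval estimator*, which forecasts the total cost of a period and says nothing about how that cost is spread within it.

Their results treat these decisions separately. For ski rental, they optimize the timing of a single prediction. For the Bahncard problem, they bound the number of forecasts needed to compute a schedule, and all of these forecasts can be bought before the first day. This leaves open what an algorithm gains by buying forecasts repeatedly, at moments chosen as the input unfolds.

We answer this question for prediction with expert advice, the standard model for combining online strategies. The gain is exponential, and we find the optimal regret and the optimal number of forecasts up to powers of $\log\log T$.

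### 1.1 Experts and the Interval Estimator

There are $K\ge2$ experts and $T$ days. The losses $\ell_t(i)\in[0,1]$ are arbitrary but fixed in advance. For an interval $I$ of days, let $L_i(I)=\sum_{t\in I}\ell_t(i)$. Each morning, a randomized algorithm may submit *queries* $(i,I)$, each returning the single number $L_i(I)$. It then follows one expert, pays that expert's loss, and sees the losses of all experts for that day.

A *schedule* names an expert for each day. Fix $m\ge2$. The *regret* on $[1,t]$ is the algorithm's expected loss on those days minus that of the best schedule with at most $m$ switches. The *total regret at price* $c\ge1$ is the regret on $[1,T]$ plus $c$ times the expected number of queries.

The best fixed expert can be found with $K$ queries, so the difficulty lies in the switches. An expert may do well for a short time and then give its lead back, leaving no trace in the forecasts that span this period.

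Throughout, $T$ is sufficiently large, $\log$ is to base 2, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log\log T$ only.

### 1.2 Our Contributions

**Timing and price.** We give an efficient algorithm whose expected cost on every interval, payments included, is within $\tilde O(c\log T\log(KT))$ of the best expert for that interval (Theorem 2.3). This holds even if the algorithm also pays $c$ for each of its own switches. The resulting total regret $\tilde O(cm\log T\log(KT))$ is optimal up to a factor $O((\log\log T)^{5/2})$ (Theorem 2.5). The total regret is polynomial in $T$ if forecasts must be bought in advance, or if they cover only short intervals (Theorem 2.1).

The main idea is a randomized waiting rule under which forecasts pay for themselves on every input, up to a bounded additive term. The surplus grows with the fluctuation of the losses, and so it cancels the term responsible for $\sqrt T$ regret. The lower bound hides a rise in an expert's performance inside a critical branching process.

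**Few forecasts.** An expected $\tilde O(m\log^2T\log(KT))$ queries give regret $\tilde O(m\log T\log(KT))$ on every prefix (Theorem 3.2). The same number is needed, up to powers of $\log\log T$, even for regret $mT^{1/8}$ (Theorem 3.1). If forecasts are wrong by at most $\zeta$, the regret bound grows by a factor $\tilde O(1+\zeta)$, and the algorithm need not know $\zeta$.

All guarantees are in expectation, and we have not optimized constants.

### 1.3 Related work

Tracking was introduced by Herbster and Warmuth (1998). Their Fixed Share algorithm has regret $O(\sqrt{mT\log(KT)})$ on every prefix, without forecasts (see Cesa-Bianchi and Lugosi, 2006, Section 5.2). Polylogarithmic regret on every interval is known for exp-concave and mixable losses (Hazan and Seshadhri, 2009; Adamskiy et al., 2016). We obtain it for arbitrary bounded losses by buying forecasts.

**Query Minimization.** The number of predictions has been studied for caching (Im et al., 2022), for metrical task systems (Sadek and Eliáš, 2024), and under budget constraints (Benomar and Perchet, 2023). Zhao et al. (2024) use short-term forecasts of total cost in the Bahncard problem. Our predictor is that of Drygala et al. (2023), applied to one expert at a time.

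**Learning with hints.** Rakhlin and Sridharan (2013) and Dekel et al. (2017) give the learner a hint in every round. The closest results to ours let it request information about the coming round. Bhaskara et al. (2021) obtain logarithmic regret on the Euclidean ball from $O(\sqrt T)$ hints, and show that this many are needed. Bhaskara et al. (2023) obtain regret $O(\log K)$ by comparing two experts before every round. Russo et al. (2024) show that $k$ queries for the best current action give regret $\Theta(\min\{\sqrt T,T/k\})$ for fixed $K$. All three use polynomially many queries and compete with a fixed action. From them we take the idea that gains from queries can offset regret, and from Bhaskara et al. (2023) the use of two independent samples.

**Techniques.** Our waiting distribution is the geometrically increasing one from randomized ski rental (Karlin et al., 1990). Random dyadic scales appear in selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Lazy sampling from multiplicative weights is used by Blum and Burch (2000) and Geulen et al. (2010). The encoding of a branching process by a walk is classical (see Le Gall, 2005).

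## 2 THE TIMING AND PRICE OF A FORECAST

We start with two restrictions that rule out polylogarithmic regret.

**Theorem 2.1.** *Let $c\ge1$.*

*(a) An algorithm that submits all its queries before the first day, even adaptively, has total regret $\Omega(T^{1/4})$ on some input.*

*(b) An algorithm that only queries intervals of length at most $\lambda\le T$ has total regret $\Omega(\sqrt{T/\lambda})$ on some input.*

The proof is in Appendix A.1.

We next describe how to time queries for two experts. After dividing all losses by $c$, we may assume that $c=1$. After adding days of zero loss, we may assume that $T$ is a power of two. A *block of scale* $k$ is an interval $(j2^k,(j+1)2^k]\subseteq[1,T]$ with $j$ an integer. There are $M=1+\log T$ scales. Let $n_0$ be the least positive integer with $2^{n_0}-1\ge2n_0M$, and set
$$\beta=\tfrac1{64},\qquad \delta=24/\beta,\qquad h=(\delta+1)^2n_0M=O(\log T\log\log T).$$

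Let $\mathrm{cost}(I)$ be the algorithm's loss on $I$, plus $c$ for each query and each switch made on a day of $I$. We allow the estimator to be wrong: its answers may be any table of numbers fixed in advance. Let $\mathrm{err}(I)$ be the sum of $\min\{\text{absolute error},\,ch\}$ over the queries submitted during $I$.

A **duel** between experts $a$ and $b$ starts on some day $t_0$. Put
$$s_t=\tfrac12\big(\ell_t(b)-\ell_t(a)\big),\qquad S(t)=\sum_{t_0\le\tau<t}s_\tau .$$
The duel keeps a reference value $Z$, initially 0. It draws independently a uniform scale, a uniform $U\in[-1,1]$, and a waiting index $\kappa\in\{1,\dots,n_0\}$ with
$$\Pr[\kappa=j]=\omega_j:=\frac{2^{j-1}}{2^{n_0}-1}.$$
On the morning of day $t$ it acts as follows.

1. If $|S(t)|\ge h$, the duel is *complete*, and day $t$ is not part of it.
2. Otherwise, if $|S(t)-Z|\ge\delta$, call day $t$ a *tick* and set $Z=S(t)$.
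3. If this is the duel's $\kappa$-th tick in the current block of the chosen scale, query both experts on the rest of that block, including day $t$. Place a *bet* of $+\beta$ if the forecast for $a$ is smaller, and of $-\beta$ otherwise. The bet stays open until the block or the duel ends.
4. Let $x_t$ be $Z/(2h)$ plus the open bet, if there is one. Follow $a$ if $U\le x_t$, and follow $b$ otherwise.

The ticks and the completion time depend only on the losses. We have $|x_t|\le1$, and $S$ changes by at most $4h$ over any interval of the duel. Define
$$\mathrm{profit}(I)=\tfrac12\big(L_a(I)+L_b(I)\big)-\mathrm{cost}(I)+\mathrm{err}(I).$$

**Lemma 2.2.** *For every interval $I=[t_1,t_2)$ of days of a duel,*
$$\mathbb E[\mathrm{profit}(I)]\ge\frac{S(t_2)^2-S(t_1)^2}{4h}-\frac{3h}{16}.$$
*In particular, the expected profit is at least $-h$ on every such interval, and at least $h/16$ on the whole of a complete duel.*

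*Proof.* Let $N$ be the number of ticks in $I$. Averaged over $U$, the loss on day $t$ is $\frac12(\ell_t(a)+\ell_t(b))-x_ts_t$, and the probability of a switch on a day $t>t_1$ is $|x_t-x_{t-1}|/2$. We charge 1 for a possible switch on day $t_1$, and treat the two summands of $x_t$ separately.

*The summand $Z/(2h)$.* The quantity $S^2-(S-Z)^2$ changes by $2Zs_t$ during day $t$. It increases by at most $(\delta+1)^2$ at a tick, and it always lies between $S^2-(\delta+1)^2$ and $S^2$. Each tick also contributes at most $(\delta+1)/(4h)$ to the switching cost. The net contribution of this summand is therefore at least
$$\frac{S(t_2)^2-S(t_1)^2-(2N+1)(\delta+1)^2}{4h}\ \ge\ \frac{S(t_2)^2-S(t_1)^2}{4h}-\frac{N}{2n_0M}-1. \tag{1}$$

*The bets.* Charge each bet 3, which covers its two queries and its switching cost. At most two blocks of each scale meet $I$ without being contained in it. The bets in such blocks contribute at least $-2(3+4\beta h)=-6-h/8$.

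Now consider a block contained in $I$ that has $n$ ticks, and condition on its scale being chosen. Let $Y_j$ be the sum of $s_t$ from its $j$-th tick to its end. A bet at this tick with the correct sign earns $\beta|Y_j|$. If the sign is wrong, then $|Y_j|$ is at most $4h$ and at most half the sum of the two errors, so the shortfall $2\beta|Y_j|$ is covered by $\mathrm{err}$. With $r=\min\{n,n_0\}$, the block thus contributes at least
$$\sum_{j\le r}\omega_j\big(\beta|Y_j|-3\big)$$
in expectation. This is 0 when $n=0$, and at least $-3\omega_1$ when $n=1$. When $n\ge2$, we have $|Y_{r-1}|+|Y_r|\ge|Y_{r-1}-Y_r|\ge\delta$ and $\sum_{j\le r}\omega_j\le4\omega_{r-1}$. The contribution is then at least
$$\omega_{r-1}(\beta\delta-12)=12\,\omega_{r-1}.$$
This is positive, and it is at least 3 when $n\ge n_0$.

At most $NM$ blocks contained in $I$ have exactly one tick. To count those with at least $n_0$ ticks, form $\lfloor N/n_0\rfloor$ disjoint groups of $n_0\ge2$ consecutive ticks of $I$. The smallest block containing a group has its midpoint between the group's first and last ticks. Different groups therefore give different blocks, and at most $2M$ of these are not contained in $I$. Each scale is chosen with probability $1/M$, and $\omega_1M\le1/(2n_0)$. So the blocks contained in $I$ contribute at least
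$$\frac1M\Big[3\Big(\frac N{n_0}-1-2M\Big)-3\omega_1NM\Big]\ \ge\ \frac{3N}{2n_0M}-9. \tag{2}$$

The term in $N$ in (2) outweighs the one in (1). The remaining charges total at most $17+h/8\le3h/16$. □

### 2.1 Price of a Forecast

We now pass to $K$ experts.

**Theorem 2.3.** *There is a quantity $\Lambda=\Theta(h\log(KT))=\tilde O(\log T\log(KT))$ such that, for every $c\ge1$, a polynomial-time algorithm guarantees*
$$\mathbb E[\mathrm{cost}(J)]\le L_i(J)+c\Lambda+\mathbb E[\mathrm{err}(J)]$$
*for every input, every interval $J$ and every expert $i$. With correct forecasts, its total regret is at most $(m+1)c\Lambda$, for all $m$ simultaneously.*

*Proof.* Again take $c=1$. Set $H=16h$, $\varepsilon=1/2000$ and $\eta=\varepsilon/(2H)$.

*The algorithm.* Each expert has a weight $w_t(i)$, initially 1, and a counter $\rho_t(i)$, initially 0. Let
$$W_t=\sum_iw_t(i),\qquad p_t=w_t/W_t,\qquad r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i).$$
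After day $t$, let $\rho'=\rho_t(i)+r_t(i)$. If $|\rho'|<H$, keep the weight of $i$ and set its counter to $\rho'$. Otherwise, *update* $i$ by setting
$$w_{t+1}(i)=w_t(i)e^{\eta\rho'}+\frac{W_t}{KT},\qquad\rho_{t+1}(i)=0 .$$
An update closes an *epoch* of $i$, made up of the days since its previous update, or since the start. Note that $|\eta\rho'|\le\varepsilon$.

Let $(a_t)$ and $(b_t)$ be independent Markov chains with marginals $p_t$. Each moves by a maximal coupling, so it changes after day $t$ with probability $\frac12\|p_{t+1}-p_t\|_1$. The algorithm plays a duel between $a_t$ and $b_t$. It starts a new duel, with fresh randomness, whenever the current one is complete or the pair changes.

Let $\nu_t$ be the $p_t$-mass of the experts updated after day $t$, and put $V=\sum_{t\in J}\nu_t$. We show that the weights lose an amount proportional to $V$, and that the duels earn more.

*The loss of the weights.* Let $\Phi_t=\sum_iw_t(i)(1+\eta\rho_t(i))$, so that $W_t/2\le\Phi_t\le2W_t$. We have $\sum_iw_t(i)r_t(i)=0$, and $0\le e^x-1-x\le x^2$ for $|x|\le1$. Hence
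$$0\le\Phi_{t+1}-\Phi_t\le W_t(\varepsilon^2\nu_t+1/T).$$
So $\ln\Phi$ increases by at most $2\varepsilon^2V+2$ over $J$.

Up to the first update of $i$ in $J$, or over all of $J$ if there is none, the sum of $r_t(i)$ is at most $2H+1$. If that update follows day $t$, then $w_{t+1}(i)\ge\Phi_t/(2KT)$. The quantity $w(i)e^{\eta\rho(i)}$ is multiplied by at least $e^{\eta r_\tau(i)}$ on each later day $\tau$, and it never exceeds $4\Phi$. Consequently,
$$\sum_{t\in J}r_t(i)\le2H+1+\frac{\ln(8KT)+2\varepsilon^2V+2}{\eta}=64\varepsilon hV+O(h\log(KT)). \tag{3}$$

*The profit of the duels.* We have
$$\tfrac12\|p_{t+1}-p_t\|_1\le\|w_{t+1}-w_t\|_1/W_t\le2\varepsilon\nu_t+1/T.$$
Thus the expected number $\chi$ of changes of one chain after days of $J$ is at most $2\varepsilon V+1$.

Call an epoch of an expert *held* if it lies in $J$ and $a_t$ equals that expert throughout it. Let $n$ be the number of held epochs. The expected number of days $t\in J$ after which $a_t$ is updated is $V$. Within each maximal subinterval of $J$ on which $a_t$ is constant, every such update except possibly the first closes a held epoch. Therefore $\mathbb E n\ge V-\chi-1$.

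Let $D$ be the number of duels meeting $J$, and write $s_t=\frac12(\ell_t(b_t)-\ell_t(a_t))$. Conditional on the chain $a$, the mean of $s_t$ is $r_t(a_t)/2$. For a held epoch $I$, the conditional mean of $|\sum_{t\in I}s_t|$ is therefore at least $H/2=8h$.

The held epochs are disjoint intervals, and so are the duels. Hence at most $n+D$ pairs of a held epoch and a duel intersect. On each intersection, $|\sum s_t|\le4h$. It follows that $8h\,\mathbb En\le4h(\mathbb En+\mathbb ED)$, and so
$$\mathbb ED\ge\mathbb En\ge V-\chi-1.$$

Conditional on both chains, the boundaries of the duels are fixed, so Lemma 2.2 applies to each duel. Apart from the first and the last, every duel meeting $J$ lies in $J$, and it is either complete or ended by a change of the pair. The expected profit on $J$ is thus at least
$$\frac h{16}(V-\chi-1)-\frac{17h}{16}(2+2\chi)\ \ge\ \frac h{16}\big((1-70\varepsilon)V-70\big)\ \ge\ 64\varepsilon hV-5h. \tag{4}$$

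By definition, this expected profit equals $\sum_{t\in J}\langle p_t,\ell_t\rangle-\mathbb E[\mathrm{cost}(J)]+\mathbb E[\mathrm{err}(J)]$. Combining (3) and (4) proves the first claim. For the second, sum over the at most $m+1$ intervals on which a schedule is constant. □

**Remark 2.4.** Since switches are charged, the theorem applies to every metrical task system with $K$ states, diameter $\Delta$ and task costs in $[0,1]$. Run the algorithm with price $\max\{c,\Delta\}$ and correct forecasts. Its expected cost for service, movement and forecasts exceeds the service cost of any offline solution with $m$ moves by at most $(m+1)\max\{c,\Delta\}\Lambda$.

The linear dependence on the price and both logarithms are necessary.

**Theorem 2.5.** *Fix $\gamma\in(0,1)$. If $c\ge1$ and $mc^2\log K\le T^{1-\gamma}$, then every algorithm has total regret*
$$\Omega\!\left(\frac{cm\log T\log(KT)}{(\log\log T)^{3/2}}\right)$$
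*on some input, even with correct forecasts. The constant depends only on $\gamma$.*

In our hard instances, expert 1 loses $1/2$ on every day. The *saving* of an algorithm or schedule is the loss of expert 1 minus its own loss. The other experts' losses are built from disjoint intervals called *trials*. A query $(i,I)$ *splits* a trial of expert $i$ if $I$ contains some but not all of its days. Each query splits at most two trials.

**Lemma 2.6.** *Fix $\gamma\in(0,1)$. There is a quantity $\Gamma=\Omega\big(m\log T\log(KT)/(\log\log T)^{3/2}\big)$ such that, for every integer $u\ge1$, there is a random stretch of $O(mu^2T^{\gamma/2}\log(KT))$ days with the following properties.*

*(a) The best schedule that has at most $m$ switches and follows expert 1 outside the stretch saves at least $u\Gamma$ in expectation.*

*(b) If the rest of the input is independent of the stretch, then every algorithm saves at most $uq/2$ on the stretch in expectation. Here $q$ is the expected number of pairs of a query and a trial of the stretch that it splits.*

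The lemma is proved in Appendices A.2 and A.3.

*Proof of Theorem 2.5.* Take $u=\lfloor c\rfloor$. The stretch has length $O(T^{1-\gamma/2}\log T)$, so it fits within $T$ days. Set all other losses to $1/2$. By (b), the algorithm's expected saving is at most its expected payment. By (a), its total regret, averaged over the input, is at least $u\Gamma\ge c\Gamma/2$. □

These bounds also say whether to buy forecasts at all. For fixed $K$ and $m$, the optimal total regret is $\tilde\Theta(c\log^2T)$ for $1\le c\le T^{1/2-\Omega(1)}$. It is nondecreasing in $c$, so it is $T^{1/2-o(1)}$ once $c\ge T^{1/2-o(1)}$. At such prices, forecasts give no polynomial improvement over Fixed Share.

## 3 LEARNING FROM FEW FORECASTS

The algorithm of Theorem 2.3 may buy many forecasts, since it recovers their price. In this section we count queries and regret separately.

### 3.1 A Lower Bound on the Number of Forecasts

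**Theorem 3.1.** *Let $m\log K\le T^{1/4}$. Suppose that an algorithm with correct forecasts has regret at most $mT^{1/8}$ on every prefix of every input. Then on some input its expected number of queries is $\tilde\Omega(m\log^2T\log(KT))$.*

*Proof.* Apply Lemma 2.6 with $\gamma=1/4$. Concatenate independent stretches with $u=2^j$, in increasing order, for all integers $j$ with $T^{1/8}\le2^j\le T^{1/4}$. Their total length is $O(T^{7/8}\log T)$, and we set all remaining losses to $1/2$. Let $q_j$ be the quantity in part (b) for stretch $j$. On the prefix ending with stretch $j$, the assumed guarantee gives
$$2^j\Gamma-\sum_{i\le j}2^{i-1}q_i\le mT^{1/8}\le2^{j-1}\Gamma.$$
Thus $\sum_{i\le j}2^{i-j}q_i\ge\Gamma$. Summing over the $\Omega(\log T)$ values of $j$ gives $\sum_iq_i=\Omega(\Gamma\log T)$. The left side is at most twice the expected number of queries. □

### 3.2 A Nearly Matching Algorithm

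We run the algorithm of Theorem 2.3 with a fictitious price. The payments it accounts for are never made, so they accumulate as a surplus. Once the surplus is large enough, we can afford to double the price.

**Theorem 3.2.** *Given $K,T,m$, there is an algorithm that makes $\tilde O(m\log^2T\log(KT))$ queries in expectation, whatever the answers. If every answer has error at most $\zeta$, its regret on every prefix is*
$$\tilde O\Big(\min\Big\{(1+\zeta)\,m\log T\log(KT),\ \ \log T\sqrt{mT\log(KT)}\Big\}\Big).$$
*The algorithm does not depend on $\zeta$.*

*Proof.* Let $B=(m+1)\Lambda$, and let $F=O(\sqrt{mT\log(KT)})$ be the regret bound of Fixed Share. Let $j^*=O(\log T)$ be the least nonnegative integer with $2^{j^*}B\ge F$.

In phase $j=0,\dots,j^*-1$, run a fresh copy of the algorithm of Theorem 2.3 with price $2^j$. End the phase on the first day by which its *expected* number of queries has reached $4B$. In phase $j^*$, run Fixed Share until the end.

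The query times of Theorem 2.3 depend on past losses and random choices, but not on the answers. The expectation above can therefore be computed online, and the phases are fixed intervals once the input is fixed. At most two queries are made per day, so each phase makes at most $4B+2\le5B$ queries in expectation. This proves the query bound.

If $j^*=0$, the regret is at most $F\le B$, and we are done. Otherwise, consider a prefix ending in phase $j$. Apart from the error terms, Theorem 2.3 bounds the regret of each phase $i<j$ by $2^i(B-4B)$, and phase $j$ contributes at most $2^jB$. The regret is thus at most
$$3B-2^{j+1}B+5B\sum_{i\le\min\{j,\,j^*-1\}}\min\{\zeta,2^ih\}. \tag{5}$$
Since $2^{j^*-1}B<F$, this is $O(hF)$, which is the second bound.

For the first bound, divide the sum in (5) into three parts. The terms with $2^i\ge5\zeta$ add at most $2^{j+1}B$ to (5), which the negative term cancels. The terms with $2^ih\le\zeta$ add at most $10B\zeta$. There are $O(\log h)$ other terms, and each adds at most $5B\zeta$. So (5) is $O(B(1+\zeta\log h))$. □

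## References

D. Adamskiy, W. M. Koolen, A. Chernov, and V. Vovk. A closer look at adaptive regret. *Journal of Machine Learning Research*, 17, 2016.

Z. Benomar and V. Perchet. Advice querying under budget constraint for online algorithms. In *NeurIPS*, 2023.

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Logarithmic regret from sublinear hints. In *NeurIPS*, 2021.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *ITCS*, 2023.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. In *NeurIPS*, 2017.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

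M. Drygala, S. G. Nagarajan, and O. Svensson. Online algorithms with costly predictions. In *AISTATS*, 2023.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

S. Im, R. Kumar, A. Petety, and M. Purohit. Parsimonious learning-augmented caching. In *ICML*, 2022.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for non-uniform problems. In *SODA*, 1990.

J.-F. Le Gall. Random trees and applications. *Probability Surveys*, 2, 2005.

T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In *ICML*, 2018.

M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

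M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

M. Russo, A. Celli, R. Colini-Baldeschi, F. Fusco, D. Haimovich, D. Karamshuk, S. Leonardi, and N. Tax. Online learning with sublinear best-action queries. In *NeurIPS*, 2024.

K. A. Sadek and M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. In *ICLR*, 2024.

H. Zhao, X. Tang, P. Chen, and S. Deng. Learning-augmented algorithms for the Bahncard problem. In *NeurIPS*, 2024.

## A Proofs Deferred from Section 2

### A.1 Restricted Forecasts

*Proof of Theorem 2.1.* Expert 2 has loss $(1-g_t)/2$, where $g_t\in\{-1,0,1\}$, and all other experts have loss $1/2$. We use random inputs, so we may fix the algorithm's random choices.

(a) Let $n=\lfloor\sqrt T/2\rfloor$, and take $2n$ disjoint slots of $2n$ days each. In one uniformly random slot, $g$ consists of $n$ independent uniform signs, with sum $X$, followed by $|X|$ unit steps that return the sum to zero. Everywhere else, $g=0$.

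Run the algorithm with the answers for $g\equiv0$, and let $z$ be the number of slots that its queries split. The actual run agrees with this run until the random slot is split. If the random slot is the $r$-th to be split, the actual number of queries $Q$ is at least $r/2$. If it is never split, then $Q\ge z/2$. Hence $\mathbb EQ\ge z/4$.

The random slot is split with probability $z/(2n)$, and the algorithm then saves at most $n/2$. This contributes at most $z/4\le c\,\mathbb EQ$ to its expected saving. Otherwise the answers are independent of the signs, and the algorithm saves at most $\mathbb E[\max\{-X,0\}]/2$ in expectation. A schedule with two switches saves $|X|/2$, by following expert 2 either during the signs or during the return. The total regret is therefore at least $\mathbb E[\max\{X,0\}]/2=\Omega(T^{1/4})$.

(b) Let $g_t$ be an independent uniform sign on every $\lambda$-th day, and zero otherwise. A query reveals at most one sign, and each revealed sign saves at most $1/2<c$. Unrevealed signs save nothing in expectation. The better of experts 1 and 2 saves $\Omega(\sqrt{T/\lambda})$ in expectation. □

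### A.2 Reading a Random Walk

Let $\xi_1,\dots,\xi_n$ be independent uniform signs with partial sums $X_s$. An *observer* sees the signs in order, and chooses $x_t\in[0,1]$ before seeing $\xi_t$. At any moment it may *read* a position $s$. This reveals $X_s$ and one of three symbols, given by a fixed function of $\xi_1,\dots,\xi_s$.

**Claim A.1.** *If $Q$ is the number of reads, then $\mathbb E\sum_tx_t\xi_t\le O(\sqrt n)\,\mathbb EQ$.*

*Proof.* We may assume that the observer is deterministic, and that it reads only future positions, each at most once. Its gain before the first read has mean zero. Conditional on the history just before that read, the remaining signs are independent and uniform, and $Q\ge1$. It therefore suffices to prove the bound $O(\sqrt n)(1+\mathbb EQ)$. We also reveal $X_n$ for free.

When $x_t$ is chosen, let $s\ge t$ be the first position whose value has been revealed. Put
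$$r_t=s-t+1,\qquad b_t=\frac{X_s-X_{t-1}}{r_t},\qquad G=\sum_tx_t(\xi_t-b_t).$$

Consider a second experiment in which the symbols are replaced by independent uniform ones. Extend the observer arbitrarily to inconsistent histories, still reading each position at most once. In this experiment, the signs between consecutive revealed positions are conditionally exchangeable, so $b_t$ is the conditional mean of $\xi_t$. Hoeffding's lemma then bounds the mean of $e^{G/\sqrt n}$ by $e^{1/2}$.

For fixed signs, the second experiment reproduces the true run with probability $3^{-Q}$. In the true experiment we therefore have $\mathbb E[3^{-Q}e^{G/\sqrt n}]\le e^{1/2}$. Jensen's inequality gives
$$\mathbb EG\le\sqrt n\,\big(\tfrac12+\ln3\cdot\mathbb EQ\big).$$

It remains to bound $\mathbb E\sum_t|b_t|$. Let $A_t=\max_r r^{-1/3}|X_{t+r-1}-X_{t-1}|$, so that $|b_t|\le A_tr_t^{-2/3}$. Doob's $L^4$ inequality, applied to each range $2^j\le r<2^{j+1}$, gives
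$$\mathbb EA_t^4\le\sum_{j\le\log n}O(2^{2j-4j/3})=O(n^{2/3}).$$
The position $t+r_t-1$ is either $n$ or a position that was read. So $r_t$ takes each value at most $Q+1$ times, and $\sum_tr_t^{-8/9}\le9n^{1/9}(Q+1)$. By Hölder's inequality,
$$\mathbb E\sum_t|b_t|\le\Big(\sum_t\mathbb EA_t^4\Big)^{1/4}\Big(\mathbb E\sum_tr_t^{-8/9}\Big)^{3/4}=O(n^{5/12+1/12})(1+\mathbb EQ)^{3/4}.$$
Adding the two bounds proves the claim. □

### A.3 The Hard Instance, Proof of Lemma 2.6

Fix integers $u,k\ge1$ and $d\ge2$, and let $n=2u^2\lceil\log d\rceil$. We build a random sequence $g_t\in\{-1,0,1\}$ in three steps. All underlying random choices are independent.

**Tosses.** A toss lasts $n+2u$ days. On the first $n$ days, $g$ follows the steps of a simple random walk until the walk reaches $u$ or $-u$, and is zero afterwards. The outcome is *heads* if the walk stops at $u$. Otherwise it is *tails*, and the last $2u$ days use steps $-1$ and $0$ to bring the sum to $-u$.

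From any starting point, the expected time to leave $(-u,u)$ is at most $u^2$. By Markov's inequality, applied every $2u^2$ steps, the walk fails to stop with probability at most $1/d$. By symmetry, the probability $p$ of heads satisfies $1-1/d\le2p\le1$.

**Trees.** A tree of depth 0, or *leaf*, consists of $u$ days with $g=-1$. A tree of depth $j$ consists of a toss, followed by a left and then a right subtree of depth $j-1$. A toss or leaf is *live* if the tosses at all its proper ancestors are heads. We replace $g$ by zero on all tosses and leaves that are not live.

By induction, every subtree with a live root sums to $-u$. It follows that, when a live toss or leaf begins, the running sum within the tree is $u$ times the number of left turns on the path to it.

In a tree of depth $d$, call a leaf *high* if it is live and its path has at least $d/2$ left turns. Let $\pi_j$ be the probability that a tree of depth $j$ has a live leaf. Then $\pi_0=1$ and $\pi_j=p\,\pi_{j-1}(2-\pi_{j-1})$, so
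$$\frac1{\pi_j}\le\frac1{2p}\Big(\frac1{\pi_{j-1}}+1\Big)\qquad\text{and}\qquad\frac1{\pi_d}\le(2p)^{-d}(d+1)\le4(d+1).$$
By left-right symmetry, a high leaf exists with probability at least $\pi_d/2\ge1/(12d)$.

**Trials.** A trial consists of $k$ trees of depth $d$, followed by $kud+u$ closing days. Each tree has a hidden *flag*, which is on with probability $1/d^2$. The first tree is *active*.

If an active tree has its flag on and has a high leaf, it is *cut* at the start of its first high leaf. This means that $g=0$ on the rest of the tree, and that the next tree is active. An active tree that is not cut runs in full, and $g=0$ on all later trees. The closing days use steps $-1$ and $0$ to bring the total to $-u$.

A trial thus has a fixed total and lasts $O(k2^dn)$ days. It *succeeds* if all $k$ trees are cut, which has probability at least $(12d^3)^{-k}$. In that case its running sum reaches at least $kud/2$.

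**Claim A.2.** *Suppose that an expert has losses $1/2-\theta g_t$ during a trial, where $0<\theta\le1/2$, and that the trial is independent of the rest of the input. Let $Q$ be the number of queries that split the trial. Then the expected sum of $g_t$ over the days of the trial on which the algorithm follows this expert is at most $Cu\sqrt{\log d}\;\mathbb EQ$, for an absolute constant $C\ge1$.*

*Proof.* The total of the trial is fixed, so only queries that split it depend on it. Each of them can be answered from at most two prefix sums of the trial.

We compute a prefix sum by inspecting flags and reading the underlying walks of tosses, in the sense of Claim A.1. The symbol at position $s$ says whether the walk has stopped by step $s$, and on which side. In particular, reading position $n$ reveals the outcome. Finished tosses need no reads, and no read is repeated.

To compute the sum up to day $t$, go through the trees in order, as follows.

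1. If past losses show that the current tree has ended or has been cut, its whole course is known. Otherwise, inspect its flag. If the flag is on, read the outcomes of all its live tosses, working down from the root.
2. If $t$ lies beyond the current tree, continue to the next tree only if the current one is cut. If it is not cut, or if it is the last tree, the desired sum is now determined.
3. If $t$ lies in the current tree and the sum is not yet known, read outcomes along the path from the root towards the toss or leaf containing $t$, stopping at the first tails. If the path reaches a toss containing $t$, read its walk at the corresponding position, or at $n$ if $t$ is among its last $2u$ days. Since subtrees have fixed totals, this determines the sum.

We show that this takes $O(1)$ reads in expectation, conditional on the *record*. The record consists of all randomness outside the trial, the past values of $g$, and everything inspected or read so far. Given the record, tosses that have neither started nor been read are independent and keep their original law. The same holds for flags that the record does not determine. Indeed, past losses depend on a flag only from the first day of the first high leaf of an active tree, and that day reveals the flag.

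In step 1, a flag already known to be on causes no new reads: either its tree has been cut, or its live outcomes were read earlier. If the flag is undetermined, nothing in its tree has been read. The unfinished live tosses are then at most one toss in progress, together with tosses in at most $d+1$ subtrees that have not started. Since $2p\le1$, each such subtree has at most $d$ live tosses in expectation. Inspecting this flag thus causes at most $d^{-2}(1+d(d+1))\le2$ reads in expectation. The procedure passes such a flag only if it is on, so it inspects at most two undetermined flags in expectation.

In step 3, consider the first toss on the path whose outcome is unknown. No toss below it has started or been read, so each of these is tails with probability at least $1/2$. This step therefore makes at most four reads in expectation. Altogether, the expected number of reads over all queries is at most $16\,\mathbb EQ$.

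Now fix one toss, and condition on all randomness other than its signs. Whether its values of $g$ are replaced by zero depends only on flags and earlier tosses, so this is now fixed. Until the toss ends, the algorithm and the procedure learn about its signs only from past steps and from reads of this toss. Together they form an observer. Let $x_t$ indicate that the algorithm follows the expert, the toss is not replaced by zero, and the walk has not yet stopped. Claim A.1 bounds the expected gain on the first $n$ days of the toss by $O(\sqrt n)$ times the expected number of its reads.

On all days outside the first $n$ days of a toss, $g_t\le0$. Summing over the tosses proves the claim, since $\sqrt n=O(u\sqrt{\log d})$. □

*Proof of Lemma 2.6.* Set
$$d=\Big\lfloor\frac\gamma4\log T\Big\rfloor,\quad P=\lceil T^{\gamma/4}\rceil,\quad k=\Big\lfloor\frac{\log((K-1)P)}{\log(12d^3)}\Big\rfloor,\quad\theta=\frac1{2C\sqrt{\log d}}.$$
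Then $k=\Theta(\log(KT)/\log\log T)$.

The stretch consists of $\lfloor m/2\rfloor$ periods. In each period, every expert other than expert 1 runs $P$ consecutive trials, with losses $1/2-\theta g_t\in[0,1]$. All trials are independent. The length of the stretch is $O(mPk2^dn)=O(mu^2T^{\gamma/2}\log(KT))$.

Part (b) follows by summing Claim A.2 over the trials and multiplying by $\theta$.

For part (a), each trial succeeds with probability at least $1/((K-1)P)$. Each period therefore contains a success with probability at least $1-1/e>1/2$. In such a period, a schedule can follow the successful expert through the trees of that trial and then return to expert 1. This takes two switches and saves at least $\theta kud/2$. So (a) holds with
$$\Gamma=\Big\lfloor\frac m2\Big\rfloor\frac{\theta kd}{4}=\Omega\!\left(\frac{m\log T\log(KT)}{(\log\log T)^{3/2}}\right). \qquad\square$$
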